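\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\vect}{vec}

\title{\bf Maximin efficient designs for multivariate crossover trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the efficiency that one crossover design can guarantee when several responses are recorded and their within-subject covariance is arbitrary. The model has $t\ge2$ treatments, $p\ge3$ periods, $g$ responses, and fixed subject, period, direct and first order carryover effects. Efficiency for the direct effects refers to generalized least squares and to the best approximate design for the true covariance. For every $g\ge2$, the maximin trace-, $A$- and $E$-efficiencies all equal $2(t-1)/(pt+t-2)$. This value is attained by an orthogonal array augmented with subjects who never change treatment. For $g\ge 2$ and the same criteria, an orthogonal array of Type~I with $p=t$ has worst-case efficiency zero. If the errors are restricted to stationary vector autoregressions of order $m$, the maximin efficiency has a positive limit as $p\to\infty$, which we find exactly for $m=1$ and asymptotically for large $m$. Finally, when the covariance is known, the best efficiency that can be guaranteed for all criteria at once is exactly $1/g$ if $p$ is large relative to $g$. If $g\ge2p$, it is no larger than when the covariance is unknown.
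\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Carryover effects; Cross-covariance; Maximin efficiency; Orthogonal arrays; Universal optimality; Vector autoregression.}

\section{Introduction}

Crossover trials frequently record several outcomes in each period. The outcomes of a subject are correlated over time and with each other, and the treatment sequences usually have to be chosen before these correlations can be estimated. \citet{NM24} studied the design of such trials under two covariance structures. With $p=t$, they proved that an orthogonal array of Type~I and strength 2, written $OA_I$, is trace optimal among binary designs under a proportional structure. They found it highly efficient in that class for several Markov-type structures. They also observed that the usual sufficient conditions for universal optimality fail, and they left the $A$-, $D$- and $E$-criteria for future work. The question behind their study is how efficient a single multivariate design can be over a wide range of covariances. In this article we answer that question with no restriction on the covariance or on the competing designs.

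The main difficulty is the benchmark. The optimal design changes with the covariance and, when $g>1$, also with the criterion, and no formula for it is available. We show that the worst case can nevertheless be computed. When the error of one response nearly repeats that of another one period later, the crossover problem turns into a problem with a baseline measurement and no carryover. The order of the periods then plays no role, and the maximin problem reduces to an inequality between the $\ell_1$ and $\ell_2$ norms. This reduction uses a second response, and two responses are enough.

For $g\ge2$, $p\ge3$ and the trace-, $A$- and $E$-criteria, the maximin efficiency turns out to be
\begin{equation}\label{e}
e(p,t)=\frac{2(t-1)}{pt+t-2}.
\end{equation}
One explicit exact design guarantees this efficiency for all concave criteria of the usual kind, including $D$. The covariances that we use to prove sharpness are nearly singular, so \eqref{e} describes what can be promised without assumptions, rather than typical performance. We therefore also ask how much is gained by assuming autoregressive errors, and how much by knowing the covariance.

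For one response, optimal crossover designs go back to \citet{HA78} and \citet{CW80}. \citet{Ku97} proved that a universally optimal approximate design exists for every known covariance. \citet{ME98} studied $OA_I$ designs under dependence, and \citet{KM00} proved that they are universally optimal among binary designs. \citet{NM23} extended the latter result, for $p=t$, to uncorrelated responses with a common covariance. Robustness has been approached by \citet{MS08}, who maximize a minimal information matrix in block designs with random trends, and by \citet{Wi24}, who minimizes the largest loss over a norm-bounded set of covariances. Those two papers use absolute precision. We use efficiency relative to the optimum at each covariance, in the spirit of the standardized criteria of \citet{De97}. The smallest efficiency over a class of criteria was studied by \citet{Ha04}.

The contributions of this article are (i) the exact maximin efficiency and a maximin design for unstructured covariance, together with the exact worst-case efficiency of orthogonal arrays, (ii) sharp limiting constants for vector autoregressive errors in long trials, and (iii) a measure, exact for few and for many responses, of how badly Kushner's existence theorem fails when $g>1$.

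\subsection{Motivating example: A three-period gene study}

In the trial of \citet{Le17}, two doses of a drug and a placebo were compared in three periods, and many gene expressions were measured in each period. \citet{NM24} found significant correlations within and between three of the genes, and recommended an $OA_I$ on 18 subjects. In both of their covariance structures the cross-covariance matrix of two genes is symmetric, which excludes one gene following another with a delay. Section~\ref{s:ill} compares their design with the maximin design once such restrictions are removed.

\section{The multivariate crossover model}\label{s:model}

Throughout, $t\ge2$ and $p\ge3$. If a design $d$ gives treatment $d(i,j)$ to subject $j$ in period $i$, the $k$th response is
\begin{equation}\label{model}
Y_{ijk}=\mu_k+\alpha_{i,k}+\beta_{j,k}+\tau_{d(i,j),k}+\rho_{d(i-1,j),k}+\epsilon_{ijk},\qquad 1\le k\le g,
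\end{equation}
as in \citet{NM24}. All effects are fixed, and period 1 has no carryover. Subjects are uncorrelated, and the $p\times g$ error array of each subject has a positive definite covariance matrix $\Sigma$. We write $J$ for a matrix of ones, $H_t=I_t-J/t$, and $\psi$ for the shift $\psi y=(0,y_1,\dots,y_{p-1})'$. Matrix inequalities are in the Loewner order.

A \emph{design} $\xi$ is a probability measure on the sequences $s\in\{1,\dots,t\}^p$. An exact design is identified with its sequence proportions. Let $T_s$ be the $p\times t$ incidence matrix of $s$. For a $p\times g$ array $v$, put
\[
N_\Sigma(v)=\min_{\beta\in\R^g}\vect(v-\one\beta')'\,\Sigma^{-1}\vect(v-\one\beta').
\]
The generalized least squares information matrix $C_\xi$ for the direct effects, per subject, is given by
\begin{equation}\label{C}
\vect(\tau)'C_\xi\vect(\tau)=\min_{\rho,\alpha}\E_\xi N_\Sigma(T_s\tau+\psi T_s\rho+\alpha),
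\end{equation}
where $\tau,\rho$ are $t\times g$ and $\alpha$ is $p\times g$. We do not account for the cost of estimating $\Sigma$ at the analysis stage.

A \emph{criterion} is a function $\Phi\ge0$, not identically zero, on the nonnegative definite matrices that annihilate $I_g\otimes\one_t$. It must be increasing, concave, positively homogeneous and invariant under relabelling of the treatments. It need not treat the responses alike. Kiefer's criterion $\Phi_r$, $-\infty\le r\le1$, is the $r$th power mean of the $g(t-1)$ eigenvalues on the contrast space. The values $r=1,0,-1,-\infty$ give the trace-, $D$-, $A$- and $E$-criteria. We also use $\Psi_a(C)=\tr\{(aa'\otimes I_t)C\}$ for $0\ne a\in\R^g$. The efficiency of $\xi$ is
\[
\eff_\Phi(\xi;\Sigma)=\Phi(C_\xi)\big/\sup_\eta\Phi(C_\eta),
\]
where $\eta$ ranges over all designs. A design is \emph{universally optimal} if its efficiency is 1 for every criterion.

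\subsection{Covariance classes and information matrices}

We call $\Sigma$ \emph{stationary} if it is the covariance of $p$ consecutive terms of a stationary $g$-variate sequence. The class $\mathcal M_m$ consists of the stationary covariances that arise from
\begin{equation}\label{VAR}
A_0\epsilon_i+A_1\epsilon_{i-1}+\dots+A_m\epsilon_{i-m}=\nu_i ,
\end{equation}
where $\nu_i$ is standard white noise and $A(w)=\sum_jA_jw^j$ is nonsingular for $|w|\le1$. The \emph{proportional} structure is $\Sigma=\Gamma\otimes V$. In the \emph{generalized Markov-type} structure, $g=2$, and subtracting a nonzero multiple of the first response from the second leaves two uncorrelated responses. Their covariances are proportional to a positive definite matrix $V_1$ and a correlation matrix $V_R$.

Let $B_s=T_sH_tT_s'$ and $B_\xi=\E_\xi B_s$, so that
\[
(B_\xi)_{ij}=P_\xi(s_i=s_j)-1/t .
\]
For a $p\times p$ matrix $B\ge0$, take any random vector $y$ with $\E yy'=B$, and define the symmetric $g\times g$ matrix $K(B)$ by
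\begin{equation}\label{K}
a'K(B)a=\min_{x\in\R^g}\E N_\Sigma(ya'+\psi yx').
\end{equation}
The expectation is linear and increasing in $B$. Hence $K$ is increasing, concave and positively homogeneous. It is positive definite when $B$ is, because the last column of $a_kI+x_k\psi$ is constant only if $a_k=0$. Uncorrelated groups of responses make $K$ block diagonal. A nonsingular linear transformation of the responses replaces $K(B)$ by $G'K(B)G$, and every nonsingular $G$ arises in this way.

We call $\xi$ \emph{pairwise symmetric} if the law of each pair $(s_i,s_j)$ is invariant under relabelling of the treatments. Orthogonal arrays of strength 2, ordinary or of Type~I, are examples. Averaging any design over relabellings makes it pairwise symmetric and preserves $B_\xi$. The first lemma is the multivariate form of the symmetrization argument of \citet{Ki75} and \citet{Ku97}.

\begin{lem}\label{l:sym}
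If $\xi$ is pairwise symmetric, then $C_\xi=K(B_\xi)\otimes H_t/(t-1)$. For every design $\xi$ and criterion $\Phi$, we have $\Phi(C_\xi)\le\Phi\{K(B_\xi)\otimes H_t/(t-1)\}$.
\end{lem}

\begin{lem}\label{l:kiefer}
Let $\xi,\eta$ be designs with $B_\eta$ positive definite, let $a\ne0$, and let $r\ne0$. The infimum of $\eff_{\Phi_r}(\xi;\cdot)$ over the covariances obtained from $\Sigma$ by nonsingular linear transformations of the responses is at most $a'K(B_\xi)a/a'K(B_\eta)a$.
\end{lem}

Both lemmas are proved in Appendix~\ref{a:info}. By Lemma~\ref{l:sym}, for pairwise symmetric $\xi$,
\begin{equation}\label{dom}
K(B_\xi)\ge\lambda K(B_\eta)\text{ for all }\eta
\quad\Longrightarrow\quad
\eff_\Phi(\xi;\Sigma)\ge\lambda\text{ for all }\Phi .
\end{equation}

\section{Search for maximin designs}

\subsection{Unstructured covariance}

For $z\in\R^p$ let $h(z)=\max_sz'B_sz$. Let $P$ and $-M$ be the sums of the positive and of the negative entries of $z$. Then
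\[
z'B_sz=\sum_{u=1}^t\Big(\sum_{i:s_i=u}z_i\Big)^2-\frac{(\one'z)^2}t\le P^2+M^2-\frac{(\one'z)^2}t .
\]
Equality holds when one treatment is used on the positive entries and another on the negative entries. Therefore
\begin{equation}\label{h}
h(z)=\tfrac12\|z\|_1^2+\big(\tfrac12-\tfrac1t\big)(\one'z)^2 .
\end{equation}
Define
\[
\gamma(\xi)=\min_{z\ne0}\frac{z'B_\xi z}{h(z)} .
\]
This number involves neither the covariance nor the carryover structure. The next theorem shows that it is the worst-case efficiency of a pairwise symmetric design.

\begin{thm}\label{t:worst}
\begin{enumerate}
\item[(i)] If $\xi$ is pairwise symmetric, then $\eff_\Phi(\xi;\Sigma)\ge\gamma(\xi)$ for all $g\ge1$, all $\Sigma$ and all criteria $\Phi$.
\item[(ii)] If $g\ge2$ and $r\ne0$, then every design satisfies $\inf_\Sigma\eff_{\Phi_r}(\xi;\Sigma)\le\gamma(\xi)$. For $g\ge4$ this also holds with the infimum restricted to stationary $\Sigma$.
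\end{enumerate}
\end{thm}
\begin{proof}
By definition $B_\xi\ge\gamma(\xi)B_\eta$ for every $\eta$, so (i) follows from \eqref{dom}. Part (ii) is proved in Appendix~\ref{a:unstr}.
\end{proof}

For a positive integer $n_0$, let $d^*$ be an exact design with the following property. In every two periods, each ordered pair of distinct treatments occurs $pn_0$ times and each pair of equal treatments occurs $(p+t-2)n_0$ times. One construction takes an ordinary orthogonal array of strength 2 and index $pn_0$, and adds $(t-2)n_0$ subjects on each constant sequence. Thus $d^*$ exists for all $p,t$ and suitable $n_0$. If an $OA_I$ of index $n_0$ is available, one may instead take $p$ copies of it and $(p+t-2)n_0$ subjects on each constant sequence.

\begin{thm}\label{t:main}
Let $g\ge2$ and $r\in[-\infty,1]$, $r\ne0$. Then
\[
\max_\xi\ \inf_\Sigma\ \eff_{\Phi_r}(\xi;\Sigma)=e(p,t)=\frac{2(t-1)}{pt+t-2},
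\]
and $d^*$ attains the maximum. Every maximin design satisfies
\begin{equation}\label{theta}
P_\xi(s_i=s_j)=\frac{p+t-2}{pt+t-2}\qquad\text{for all }i\ne j .
\end{equation}
For $g\ge4$ these statements also hold with $\Sigma$ restricted to be stationary. Moreover, $\eff_\Phi(d^*;\Sigma)\ge e(p,t)$ for all $g\ge1$, $\Sigma$ and $\Phi$.
\end{thm}
\begin{proof}
Write $e=e(p,t)$. Condition \eqref{theta}, which $d^*$ satisfies, says that $B_\xi$ equals
\[
B^*=e\big\{\tfrac p2I+\big(\tfrac12-\tfrac1t\big)J\big\}.
\]
By \eqref{h},
\[
z'B^*z-e\,h(z)=\tfrac e2\big(p\|z\|_2^2-\|z\|_1^2\big)\ge0,
\]
with equality for all $z\in\{-1,1\}^p$. Hence $\gamma(d^*)=e$.

For any $\xi$, the matrix $B_\xi-B^*$ has zero diagonal, so its quadratic form has mean zero on $\{-1,1\}^p$. The form vanishes on all these vectors only if $B_\xi=B^*$. Consequently
\begin{equation}\label{sign}
\min_{z\in\{-1,1\}^p}z'B_\xi z/h(z)\le e,
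\end{equation}
with strict inequality unless $B_\xi=B^*$. Now apply Theorem~\ref{t:worst}.
\end{proof}

\begin{rem}\label{r:OA}
Let $g\ge2$ and $r\ne0$. The worst-case $\Phi_r$-efficiency is $1/p$ for an ordinary orthogonal array of strength 2, and $(t-p)/\{p(t-1)\}$ for an $OA_I$ with $p\le t$. It is zero for every design that is uniform on subjects, in particular for every binary design with $p=t$.
\end{rem}
\begin{proof}
For the two arrays, $P(s_i=s_j)$ equals $1/t$ and $0$ respectively, and neither exceeds \eqref{theta}. So $B_\xi=cB^*+c'H_p$ with $0\le c\le1$, and $c'\ge0$ by comparing traces. The minimum defining $\gamma(\xi)$ is therefore attained at $z=\one$, where $h(\one)=p^2(1-1/t)$. This gives both values. Uniformity on subjects gives $\one'B_\xi\one=0$.
\end{proof}

The exact value in Theorem~\ref{t:main} is not claimed for $g=1$ or for the $D$-criterion. In these cases it is correct asymptotically.

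\begin{rem}\label{r:D}
Let $\ell\le p-3$ be a prime with $\ell\equiv3\pmod4$. For every $g\ge1$ and every criterion, the maximin efficiency lies between $e(p,t)$ and $2(1-1/t)/\ell$, even if $\Sigma$ is restricted to the proportional structure. Hence it equals $(1+o(1))e(p,t)$ as $p\to\infty$, uniformly in $g$, $t$ and the criterion.
\end{rem}
\begin{proof}
See Appendix~\ref{a:known}.
\end{proof}

\subsection{Vector autoregressive covariance}

The constant $e(p,t)$ is of order $1/p$. For autoregressive errors of a fixed order $m\ge1$, a guarantee that does not vanish with $p$ is possible, with no bound on the strength of the correlations.

Put $q=m+2$. Let $\cP_q$ be the set of $q\times q$ matrices $(P(s_i=s_j)-1/t)$ obtained from $q$ consecutive terms of a stationary random treatment sequence $(s_i)_{i\in\mathbb Z}$. It is a compact convex set of symmetric Toeplitz matrices, and it contains $B^\circ=(1-1/t)I$. Define
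\begin{equation}\label{em}
e_m(t)=\max\{\lambda:\text{ some }B\in\cP_q\text{ satisfies }B\ge\lambda\tilde B\text{ for all }\tilde B\in\cP_q\}.
\end{equation}
Taking $B=B^\circ$ shows that $e_m(t)\ge1/q$.

\begin{thm}\label{t:VAR}
Let $m\ge1$, $g\ge2$ and $r\ne0$, and suppose that $\kappa_p=(p-q\lceil\sqrt p\rceil)/(p+4q^2)$ is positive. Then
\[
\kappa_p\,e_m(t)\le\sup_\xi\inf_{\Sigma\in\mathcal M_m}\eff_{\Phi_r}(\xi;\Sigma)\le e_m(t)/\kappa_p .
\]
In particular, the maximin efficiency tends to $e_m(t)$ as $p\to\infty$, uniformly in $g$ and $t$. A single design satisfies the lower bound for all $g\ge1$ and all criteria.
\end{thm}

\begin{thm}\label{t:const}
For every fixed $t\ge2$,
\[
e_1(t)=\frac{4(t-1)}{(5+\sqrt5)t-4},\qquad
\lim_{m\to\infty}m\,e_m(t)=
\begin{cases}\pi^2/4,&t=2,\\[2pt] 4\pi^2(t-1)/(9t),&t\ge3.\end{cases}
\]
For $m=1$, the maximum in \eqref{em} is attained by mixing the patterns $AABBAABB\cdots$, $ABAB\cdots$ and $AAAA\cdots$, with random labels and phase, in the proportions $e_1(t)$, $\{1-e_1(t)\}(1-1/t)$ and $\{1-e_1(t)\}/t$.
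\end{thm}
\begin{proof}[Proofs]
Both theorems are proved in Appendix~\ref{a:VAR}.
\end{proof}

For first order errors the limiting guarantee is thus $0.382$ with two treatments and $0.452$ with three, and it increases to $0.553$ as $t\to\infty$.

\subsection{Known covariance}

Suppose now that the design may depend on $\Sigma$. The efficiency that can always be achieved for all criteria at once is
\[
\cU(g,p,t)=\inf_\Sigma\ \sup_\xi\ \inf_\Phi\ \eff_\Phi(\xi;\Sigma).
\]
The existence theorem of \citet{Ku97} gives $\cU(1,p,t)=1$.

\begin{thm}\label{t:known}
\begin{enumerate}
\item[(i)] $\cU(g,p,t)\ge\max\{1/g,e(p,t)\}$.
\item[(ii)] $\cU(g,p,t)=1/g$ if there is a prime $\ell\equiv3\pmod 4$ with $g\le\ell\le p/2-3$. For $g=2$ and $p\ge12$, the value remains $1/2$ when $\Sigma$ is restricted to the generalized Markov-type structure.
\item[(iii)] $\cU(g,p,t)=e(p,t)$ if $g\ge2p$.
\item[(iv)] $\cU(g,p,t)\le(4/3+o(1))\max\{1/g,e(p,t)\}$ as $p\to\infty$, uniformly in $g$ and $t$.
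\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{a:known}.
\end{proof}

By the prime number theorem for arithmetic progressions, (ii) covers $g\le(1/2-o(1))p$. So over the class of all designs, universally optimal designs can fail to exist, and by a wide margin. Part (iii) says that with many responses, knowledge of $\Sigma$ cannot improve on the worst-case guarantee of the fixed design $d^*$.

\section{Illustration for the gene study}\label{s:ill}

Let $p=t=3$ and $\theta_{ij}=P_\xi(s_i=s_j)$. First consider one response with correlations $\varrho^{|i-j|}$, $0\le\varrho<1$. The contrasts $(1,-2,1)$ and $(1,0,-1)$ are uncorrelated, and the ratio of their variances is $c=(3-\varrho)/(1+\varrho)\in(1,3]$. By \eqref{K}, $K(B_\xi)$ is proportional to
\begin{equation}\label{three}
\min_x\Big\{f_0(x)+2\sum_{i<j}\theta_{ij}f_{ij}(x)\Big\},\qquad f_0(x)=6+2c-8x+\tfrac23(7+c)x^2,
\end{equation}
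where $f_{12}=-2x^2+(5-c)x-2$, $f_{13}=1-c-2x$ and $f_{23}=(1+c)x-2$.

At $x^*=\min\{6/(7+c),2/(1+c)\}$ we have $f_{12},f_{13}<0$ and $f_{23}\le0$, so \eqref{three} is at most $f_0(x^*)$. Equality requires $\theta_{12}=\theta_{13}=0$ and a vanishing derivative at $x^*$. It follows that $K(B_\xi)$ is maximal exactly when
\begin{equation}\label{opt3}
\theta_{12}=\theta_{13}=0,\qquad\theta_{23}=\tfrac16(1+\varrho)\max(1-3\varrho,0).
\end{equation}

\subsection{Unstructured covariance}

Here $d^*$ consists of the 18-subject $OA_I$ and four subjects on each of $AAA$, $BBB$ and $CCC$. The table gives trace-, $A$- and $E$-efficiencies for any $g\ge2$. Its third column comes from \eqref{three} with $c=3$, where the optimum is $29/3$.
\begin{center}
\begin{tabular}{lccc}
\hline
Design & Subjects & Efficiency at $\Sigma=\Gamma\otimes I_3$ & Worst case\\
\hline
$OA_I$ & 18 & $144/145\approx0.993$ & $0$\\
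Ordinary orthogonal array & 18 & $20/29\approx0.690$ & $1/3$\\
$d^*$ & 30 & $1728/2755\approx0.627$ & $2/5$\\
\hline
\end{tabular}
\end{center}
Protection against all covariances has a substantial price in so short a trial. The $OA_I$ is the best of the three when serial dependence is weak, but its merit rests on assumptions about $\Sigma$.

\subsection{Known Markov-type covariance}

In Case 7 of \citet{NM24}, $V_1$ and $V_R$ have the above form with parameters $\varrho$ and $\varrho^2$, where $0<\varrho<1$. After the responses are transformed, $K$ is diagonal. A universally optimal design maximizes every $\Psi_a$, so it must satisfy \eqref{opt3} for both parameters. The required $\theta_{23}$ is strictly decreasing on $[0,1/3]$ and zero afterwards. Hence a universally optimal design exists if and only if $\varrho\ge1/\sqrt3$. In that case \eqref{dom} shows that the $OA_I$ is one.

\section{Conclusion}

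We studied the efficiency of multivariate crossover designs for direct effects, against all competing designs, with $p\ge3$ and $g\ge2$. The conclusions are as follows.
\begin{enumerate}
\item For unstructured covariance, the maximin trace-, $A$- and $E$-efficiency is $2(t-1)/(pt+t-2)$, and $d^*$ attains it. Designs that are uniform on subjects have no positive guarantee.
\item For autoregressive errors of order $m$, the corresponding value tends to $e_m(t)>0$ as $p\to\infty$.
\item For known covariance, the best guarantee for all criteria at once is at least $\max\{1/g,e(p,t)\}$, with equality in the ranges given in Theorem~\ref{t:known}.
\end{enumerate}
We have not determined the maximin $D$-efficiency for fixed $p$, the individual values $e_m(t)$ for $m\ge2$, or $\cU(g,p,t)$ for intermediate $g$.

\appendix

\section{Information matrix}\label{a:info}

\begin{proof}[Proof of Lemma~\ref{l:sym}]
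Let $\xi$ be pairwise symmetric. Then $\E T_s=J/t$, and minimizing over $\alpha$ in \eqref{C} replaces $T_s$ by $G_s=T_sH_t$. The expected outer product of rows $i$ and $j$ of $G_s$ is completely symmetric, with zero row sums and trace $(B_\xi)_{ij}$. So it equals $(B_\xi)_{ij}H_t/(t-1)$.

Let $f_1,\dots,f_{t-1}$ be an orthonormal basis of $\one_t^\perp$. The vectors $G_sf_l$ are then uncorrelated, and each has second moment matrix $B_\xi/(t-1)$. Write $H_t\tau=\sum_lf_la_l'$ and $H_t\rho=\sum_lf_lx_l'$. The minimization in \eqref{C} separates over $l$ and gives $\sum_la_l'K(B_\xi)a_l/(t-1)$. This is the first claim.

For general $\xi$, let $\bar\xi$ be its average over relabellings. By \eqref{C}, $C_\xi$ is concave in $\xi$. Thus $C_{\bar\xi}$ dominates the average of the relabelled copies of $C_\xi$, and $\Phi(C_{\bar\xi})\ge\Phi(C_\xi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:kiefer}]
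Transform the responses so that $K(B_\eta)=I$ and $K(B_\xi)=\operatorname{diag}(\lambda_1,\dots,\lambda_g)$, with $\lambda_1$ smallest. Then $\lambda_1$ is at most the stated ratio. Rescale the first response so that both first diagonal entries are multiplied by $c>0$. By Lemma~\ref{l:sym}, the efficiency is at most the ratio of the $r$th power means of $(c\lambda_1,\lambda_2,\dots,\lambda_g)$ and $(c,1,\dots,1)$. This ratio tends to $\lambda_1$ as $c\to\infty$ if $r>0$, and as $c\to0$ if $r<0$.
\end{proof}

\section{Efficiency under unstructured covariance}\label{a:unstr}

We use two standard facts about the quadratic form of an inverse covariance matrix. It splits into a marginal and a conditional part. The form of a subvector is the minimum of the full form over the omitted coordinates.

Let $\zeta_0,\dots,\zeta_p$ be $k$-variate errors with positive definite joint covariance $V$, and define $N_V$ as in Section~\ref{s:model}, for $p+1$ periods. For $\E yy'=B$, put $y_0=0$ and $\tilde y=(y_0,y_1,\dots,y_p)'$, and define the $k\times k$ matrix $\Lambda(B)$ by
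\[
a'\Lambda(B)a=\E N_V(\tilde ya').
\]
This is the analogue of $K(B)$ for a trial with a baseline period and no carryover.

\begin{lem}\label{l:delay}
Let $g\ge2k$. There are covariances $\Sigma_\delta$, $\delta>0$, for which the leading $k\times k$ block $K_\delta(B)$ of $K(B)$ has the following properties: $K_\delta(B)\le\Lambda(B)$ for all $B\ge0$, and $K_\delta(B)\to\Lambda(B)$ as $\delta\to0$ for each positive definite $B$. If $V$ is stationary, so is $\Sigma_\delta$.
\end{lem}
\begin{proof}
Additional responses can be taken to be independent white noise, so let $g=2k$. Let $\Sigma_\delta$ be the covariance of the errors
\[
\epsilon_i=(\zeta_i,\ \zeta_{i-1}+\delta\nu_i),\qquad1\le i\le p,
\]
where $\nu$ is standard white noise independent of $\zeta$. An invertible linear map takes these errors to $(\zeta_0+\delta\nu_1,\zeta_1,\dots,\zeta_p)$ and $\delta\nu_2,\dots,\delta\nu_p$. The first group has covariance $V_\delta\ge V$, with $V_\delta\to V$. Hence $\Sigma_\delta$ is positive definite, and the form of its inverse at an array with rows $(v_i,w_i)$ is
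\begin{equation}\label{split}
\|(w_1,v_1,\dots,v_p)\|^2_{V_\delta^{-1}}+\delta^{-2}\sum_{i=2}^p\|w_i-v_{i-1}\|^2 .
\end{equation}
To evaluate \eqref{K} at the vector $(a,0)$, we substitute
\[
v_i=ay_i+x_1y_{i-1}-\beta_1,\qquad w_i=x_2y_{i-1}-\beta_2 .
\]
We then minimize the expectation of \eqref{split} over $x_1,x_2\in\R^k$ and over linear functions $\beta_1,\beta_2$ of $y$. The choice
\begin{equation}\label{pin}
x_1=0,\qquad x_2=a,\qquad\beta_1=\beta_2
\end{equation}
removes the sum in \eqref{split} and turns $(w_1,v_1,\dots,v_p)$ into $\tilde ya'-\one\beta_1'$. This proves $K_\delta(B)\le\Lambda(B)$.

Now let $B$ be positive definite. The random arrays $(v,w)$ range over a finite-dimensional affine subspace of $L^2$. By the bound just proved, the minimizing arrays stay bounded as $\delta\to0$, and every limit point has $w_i=v_{i-1}$ almost surely for $2\le i\le p$. Subtracting the equation for $i=2$ from that for $i=3$ gives
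\[
(x_2-a)(y_2-y_1)=x_1y_1 .
\]
Since $y_1,y_2$ are linearly independent in $L^2$, we get $x_2=a$ and $x_1=0$, and then $\beta_1=\beta_2$. So \eqref{pin} holds at every limit point, and $\liminf a'K_\delta(B)a\ge a'\Lambda(B)a$.
\end{proof}

Given a $p\times k$ matrix $Z$, let $\tilde Z$ be $Z$ with the extra top row $-\one'Z$. Choose $V^{-1}=\vect(\tilde Z)\vect(\tilde Z)'+\varepsilon I$, where $0<\varepsilon<1$. The columns of $\tilde Z$ sum to zero, so
\[
(y'Za)^2\le N_V(\tilde ya')\le(y'Za)^2+\varepsilon\|y\|^2\|a\|^2 .
\]
For every design $\xi$ this gives
\begin{equation}\label{ZBZ}
Z'B_\xi Z\le\Lambda(B_\xi)\le Z'B_\xi Z+\varepsilon pI .
\end{equation}
For $z\ne0$, let $\eta_z$ put mass $1-\varepsilon$ on a sequence attaining $h(z)$ and spread mass $\varepsilon$ uniformly over all sequences. Then $B_{\eta_z}$ is positive definite and $z'B_{\eta_z}z\ge(1-\varepsilon)h(z)$.

\begin{proof}[Proof of Theorem~\ref{t:worst}(ii)]
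Take $k=1$ and $Z=z$. Lemmas~\ref{l:kiefer} and~\ref{l:delay} and \eqref{ZBZ} give, on letting $\delta\to0$,
\[
\inf_\Sigma\eff_{\Phi_r}(\xi;\Sigma)\le\frac{z'B_\xi z+\varepsilon p}{(1-\varepsilon)h(z)} .
\]
Let $\varepsilon\to0$ and minimize over $z$.

For the stationary statement we may assume $z_p\ne0$, by continuity. Linear transformations of the responses preserve stationarity. It is therefore enough to find a stationary $V$ with $k=2$ such that
\begin{equation}\label{stat}
(z'y)^2\le N_V\big(\tilde y\,(1,0)\big)\le(z'y)^2+c\varepsilon\|y\|^2,
\end{equation}
where $c$ depends only on $z$.

Put $u_j=z_{j+1}+\dots+z_p$ for $0\le j<p$. Let $X$ and $W$ be independent white noises with variances $1/\varepsilon$ and $1/2$, and set
\[
\zeta_i=\Big(X_i,\ \sum_{j=0}^{p-1}u_jX_{i+j}+W_i\Big).
\]
The form of $V^{-1}$ at $(v_i,w_i)_{0\le i\le p}$ is
\[
\min_{v_{p+1},\dots,v_{2p-1}}\Big\{\varepsilon\sum_{j=0}^{2p-1}v_j^2+2\sum_{i=0}^pR_i^2\Big\},\qquad R_i=w_i-\sum_{j=0}^{p-1}u_jv_{i+j}.
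\]
Substitute $v_i=y_i-\beta_1$ and $w_i=-\beta_2$ for $0\le i\le p$. Then $R_0-R_1=z'y$, which gives the lower bound in \eqref{stat}. For the upper bound, take $\beta_1=0$ and choose $\beta_2$ so that $R_0=-R_1$. Since $u_{p-1}=z_p\ne0$, we can choose $v_{p+1},\dots,v_{2p-1}$ successively so that $R_2=\dots=R_p=0$. These choices are linear in $y$ and do not depend on $\varepsilon$, which proves \eqref{stat}.
\end{proof}

\section{Efficiency under autoregressive covariance}\label{a:VAR}

Fix $\Sigma\in\mathcal M_m$. For $a,x\in\R^g$, define $b_0,\dots,b_{q-1}\in\R^g$ by $\sum_jb_jw^j=A(w)(a+xw)$. For $B\in\cP_q$, with rows and columns indexed from 0, put
\[
Q_B=\sum_{j,l}B_{jl}\,b_j'b_l,\qquad a'\bar K(B)a=\min_xQ_B .
\]
The $g\times g$ matrix $\bar K(B)$ is increasing and positively homogeneous in $B$.

\begin{lem}\label{l:window}
Let $L=\lceil\sqrt p\rceil$ and $p>qL$.
\begin{enumerate}
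\item[(i)] For every design $\xi$ there is $B\in\cP_q$ such that $K(B_\xi)\le(p+4q^2)\bar K(B)$ for all $g$ and all $\Sigma\in\mathcal M_m$.
\item[(ii)] For every $B\in\cP_q$ there is a pairwise symmetric $\xi$ such that $K(B_\xi)\ge(p-qL)\bar K(B)$ for all $g$ and all $\Sigma\in\mathcal M_m$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\E yy'=B_\xi$, extend $y$ by zeros to $\mathbb Z$, and put $F_i=\sum_jb_jy_{i-j}$. We have
\begin{equation}\label{sandwich}
\min_{c\in\R^g}\sum_{i=q}^p\|F_i-c\|^2\le N_\Sigma(ya'+\psi yx')\le\sum_{i\in\mathbb Z}\|F_i\|^2 .
\end{equation}
Indeed, the form of $\Sigma^{-1}$ at $(v_i)$ is a nonnegative form in $v_1,\dots,v_m$ plus $\sum_{i>m}\|\sum_jA_jv_{i-j}\|^2$, which gives the left inequality. For the right one, take $\beta=0$ and extend $v_i=ay_i+xy_{i-1}$ to a longer stretch that begins with $m$ zeros. The form cannot decrease, and its initial term vanishes.

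(i) Repeat a sequence drawn from $\xi$ periodically, with a uniform random shift, and let $B^c\in\cP_q$ be the resulting matrix. The terms $q\le i\le p$ on the right of \eqref{sandwich} have total expectation at most $pQ_{B^c}$. There are at most $2(q-1)$ other nonzero terms, and each has expectation at most $q\sum_j\|b_j\|^2\le2qQ_{B^\circ}$. Take $B=(pB^c+4q^2B^\circ)/(p+4q^2)$.

(ii) Cut the periods into at most $L$ consecutive stretches of length at most $L$. On each stretch use an independent, randomly relabelled copy of a stationary sequence with matrix $B$. The design is pairwise symmetric, and $B_\xi$ is block diagonal.

Let $S$ be the set of $i$ for which $i-q+1,\dots,i$ lie in one stretch. Then $|S|\ge p-(q-1)L$, and $\E\|F_i\|^2=Q_B$ for $i\in S$. Terms from different stretches are orthogonal, so $\E\|\sum_{i\in S}F_i\|^2\le L|S|Q_B$. Therefore
\[
\E\min_c\sum_{i\in S}\|F_i-c\|^2\ge(|S|-L)Q_B\ge(p-qL)Q_B .
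\]
Now use \eqref{sandwich} and minimize over $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:VAR}]
Apply Lemma~\ref{l:window}(ii) to a maximizer in \eqref{em}, and part (i) to each competitor. The lower bound then follows from \eqref{dom}.

For the upper bound, fix $\xi$ and take $B$ from part (i). By \eqref{em}, there are $z=(z_0,\dots,z_{q-1})'$ and $\tilde B\in\cP_q$ with $z'\tilde Bz>0$ and $z'Bz\le e_m(t)z'\tilde Bz$. Let $0<\varepsilon<1$. The Fej\'er--Riesz theorem gives a real polynomial $\phi(w)=\sum_{j<q}\phi_jw^j$, without zeros in $|w|\le1$, such that $|\phi(w)|^2=|\sum_jz_jw^j|^2+\varepsilon$ on $|w|=1$. Its coefficient vector satisfies
\begin{equation}\label{FR}
\phi'T\phi=z'Tz+\varepsilon(1-1/t)\qquad\text{for all }T\in\cP_q .
\end{equation}
Let the first two responses follow \eqref{VAR} with
\[
A(w)=\begin{pmatrix}\phi_0+\dots+\phi_mw^m&\phi_{m+1}w^m\\-w/\delta&1/\delta\end{pmatrix},
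\]
and let the others be independent white noise. Since $\det A(w)=\phi(w)/\delta$, the covariance belongs to $\mathcal M_m$.

For $a=(1,0)'$, the second coordinate of $A(w)(a+xw)$ is $\{(x_2-1)w-x_1w^2\}/\delta$. It vanishes only at $x=(0,1)'$, where the first coordinate is $\phi(w)$. Hence $a'\bar K(T)a\le\phi'T\phi$ for all $T\in\cP_q$. If $T$ is positive definite, the minimizing $x$ must tend to $(0,1)'$ as $\delta\to0$, so $a'\bar K(T)a\to\phi'T\phi$.

Take $T=(1-\varepsilon)\tilde B+\varepsilon B^\circ$, realized by using independent uniform treatments with probability $\varepsilon$. The design $\eta$ constructed from it in Lemma~\ref{l:window}(ii) has $B_\eta$ positive definite. The class $\mathcal M_m$ is closed under nonsingular linear transformations of the responses. So Lemma~\ref{l:kiefer} gives
\[
\inf_{\Sigma\in\mathcal M_m}\eff_{\Phi_r}(\xi;\Sigma)\le\frac{\phi'B\phi}{\kappa_p\,\phi'T\phi}.
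\]
Let $\varepsilon\to0$ and use \eqref{FR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:const}, the value $e_1(t)$]
A matrix $B\in\cP_3$ is determined by $\theta_j=P(s_0=s_j)$, $j=1,2$. The patterns $AABB$, $ABAB$ and $AAAA$ have $(\theta_1,\theta_2)=(\frac12,0)$, $(0,1)$ and $(1,1)$. Let $0<\lambda\le1$ and $D=(1-\lambda)(1-1/t)$. Split $\R^3$ into the multiples of $(1,0,-1)'$ and the vectors $(u/2,v,u/2)'$. Then $B\ge\lambda\tilde B$ is equivalent to
\[
\Delta:=1-\theta_2-\lambda(1-\tilde\theta_2)\ge0
\quad\text{and}\quad
\begin{pmatrix}D-\Delta/2&b\\b&D\end{pmatrix}\ge0,
\]
where $b=\theta_1-\lambda\tilde\theta_1-(1-\lambda)/t$.

Suppose that this holds for all $\tilde B$. The pattern $AABB$ gives $1-\theta_2\ge\lambda$. The other two patterns then have $\Delta\ge\lambda$, and one of them has $|b|\ge\lambda/2$. Hence $(D-\lambda/2)D\ge\lambda^2/4$, that is,
\begin{equation}\label{golden}
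D\ge(1+\sqrt5)\lambda/4 .
\end{equation}
Conversely, mix the three patterns in the proportions $\lambda$, $D$ and $(1-\lambda)/t$. For every $\tilde B$ we then have $\Delta=\lambda\tilde\theta_2\in[0,\lambda]$ and $|b|=\lambda|\frac12-\tilde\theta_1|\le\lambda/2$. So \eqref{golden} is also sufficient. The largest $\lambda$ satisfying it is the stated value.
\end{proof}

For the limit in $m$, let $\mathcal S$ be the set of spectral measures $\mu$ of stationary treatment sequences, defined by $\int e^{\mathrm ij\theta}d\mu(\theta)=P(s_0=s_j)-1/t$. Each has mass $1-1/t$. The set $\mathcal S$ is weakly compact, because the set of stationary laws is. Put $D_n(\theta)=\sum_{j=0}^{n-1}e^{\mathrm ij\theta}$, and let
\[
\sigma_2=2/\pi^2,\qquad\sigma_t=9/(4\pi^2)\quad(t\ge3).
\]
The geometric step in the next lemma is the planar case of the propeller problem of \citet{KN09}. We include a proof.

\begin{lem}\label{l:atom}
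Let $M$ be a positive integer. If $\omega$ is not a multiple of $2\pi/M!$, then $\mu(\{\omega\})\le\sigma_t+2\pi/M$ for all $\mu\in\mathcal S$.
\end{lem}
\begin{proof}
Put $c_u=n^{-1}\sum_{0\le j<n,\,s_j=u}e^{\mathrm ij\omega}$ and $S=\sum_u|c_u|^2$. Then
\[
\mu(\{\omega\})\le n^{-2}\int|D_n(\theta-\omega)|^2d\mu(\theta)\le\E S .
\]
The function $F(\theta)=\max_u\operatorname{Re}(\bar c_ue^{\mathrm i\theta})$ is 1-Lipschitz and bounded by 1. The points $j\omega$ equidistribute on the circle or on a subgroup of order greater than $M$. So, uniformly in the sequence $s$, as $n\to\infty$,
\[
S\le\frac1n\sum_{j<n}F(j\omega)\le\frac1{2\pi}\int_0^{2\pi}F+\frac\pi M+o(1).
\]
Up to finitely many points, the circle splits into at most $t$ arcs, with a different index $u$ attaining the maximum on each. Let their lengths be $2x_u$, so that $\sum x_u=\pi$. The integral of $F$ over arc $u$ is at most $2|c_u|\sin x_u$.

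We have $\sum\sin^2x_u\le\pi^2\sigma_t$. This is clear for at most two arcs, and for three it is the classical bound $9/4$ for the angles of a triangle. With four or more arcs, the two smallest angles $x,x'$ have sum at most $\pi/2$. They can be merged, since then $\sin^2x+\sin^2x'\le\sin^2(x+x')$.

By the Cauchy--Schwarz inequality, $(2\pi)^{-1}\int F\le\sqrt{\sigma_tS}\le(\sigma_t+S)/2$. Hence $S\le\sigma_t+2\pi/M+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:const}, the limit]
We show that $q\,e_m(t)\to(1-1/t)/\sigma_t$.

\emph{Upper bound.} Let $B\in\cP_q$ and $v=(e^{\mathrm ij\omega})_{0\le j<q}$. The mean of $v^*Bv$ over $\omega$ is $q(1-1/t)$, so we can fix $\omega$ with $v^*Bv\le q(1-1/t)$. Divide the circle into $k=\min(t,3)$ equal arcs. Let $s_j$ be the index of the arc containing $j\omega+U$, where $U$ is uniform. This sequence is stationary, and its matrix $\tilde B$ satisfies
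\begin{align*}
v^*\tilde Bv&=\sum_{u=1}^t\E\Big|\sum_{j<q}\big(1_{\{s_j=u\}}-\tfrac1t\big)e^{\mathrm i(j\omega+U)}\Big|^2\\
&\ge\sum_{u=1}^k\Big|\frac q{2\pi}\int_{\text{arc }u}e^{\mathrm i\theta}d\theta\Big|^2=\frac{q^2k\sin^2(\pi/k)}{\pi^2}=q^2\sigma_t
\end{align*}
by Jensen's inequality. Thus $q\,e_m(t)\le(1-1/t)/\sigma_t$.

\emph{Lower bound.} Fix $0<\varepsilon<1$ and positive integers $L,M$, and put $R=M!$. With probability $1-\varepsilon$ use independent uniform treatments. Otherwise cut $\mathbb Z$ into blocks of length $RL$ with a uniform offset, and fill each block with $L$ repetitions of an independent uniform word of length $R$. Let $B\in\cP_q$ be the matrix of this stationary sequence. Its spectral density with respect to $d\theta/2\pi$ is
\[
f(\theta)=(1-1/t)\{1-\varepsilon+\varepsilon|D_L(R\theta)|^2/L\}>0 .
\]
Write $f(\theta)=|P_0(e^{\mathrm i\theta})|^2$, where the polynomial $P_0$ has a degree $d_0$ that does not depend on $q$.

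Let $\tilde B\in\cP_q$ have spectral measure $\mu$. For $z\in\R^q$, put $P(w)=P_0(w)\sum_jz_jw^j$, which has $n=q+d_0$ coefficients. Then $z'Bz=\int|P|^2d\theta/2\pi$ and $z'\tilde Bz=\int|P|^2f^{-1}d\mu$. Consider the map from coefficient vectors to $L^2(f^{-1}d\mu)$. Its product with its adjoint is the integral operator with kernel $D_n(\theta-\omega)$. The Schur test therefore gives
\[
\frac1{n\,e_m(t)}\le\sup_{\mu\in\mathcal S}\sup_\omega\int\frac{|D_n(\theta-\omega)|}{n}\,\frac{d\mu(\theta)}{f(\theta)} .
\]
The function $|D_n|/n$ is at most 1 and tends to zero uniformly outside each neighbourhood of 0. Pass to subsequences along which nearly maximizing pairs $(\mu,\omega)$ converge. Weak convergence, applied to shrinking closed arcs around the limit of $\omega$, yields the first inequality in
\[
\limsup_{m\to\infty}\frac1{q\,e_m(t)}\le\sup_{\mu,\omega}\frac{\mu(\{\omega\})}{f(\omega)}
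\le\max\Big\{\frac1{\varepsilon L},\ \frac{\sigma_t+2\pi/M}{(1-\varepsilon)(1-1/t)}\Big\}.
\]
The second inequality uses $f\ge(1-1/t)\varepsilon L$ at the multiples of $2\pi/R$, and Lemma~\ref{l:atom} elsewhere. Let $L,M\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Efficiency under known covariance}\label{a:known}

Call $z\in\R^p$ \emph{neutral} if $z\ne0$, $\one'z=0$, and some $\iota\in\{-1,1\}^p$ satisfies $\iota'z=\|z\|_1$ and $\sum_{i<p}\iota_iz_{i+1}=0$. For such $z$, consider one response with covariance $V_z=(zz'+\varepsilon I)^{-1}$. Taking $x=0$ in \eqref{K} gives $K(B_\xi)\le z'B_\xi z+\varepsilon p$.

Let $s$ be the two-treatment sequence with pattern $\iota$. Then $B_sz=\frac12\|z\|_1\iota$, which is orthogonal to $\psi'z$. Hence $K(B_s)\ge\min_x(z+x\psi'z)'B_s(z+x\psi'z)=h(z)$, and
\begin{equation}\label{neutral}
\frac{K(B_\xi)}{\sup_\eta K(B_\eta)}\le\frac{z'B_\xi z+\varepsilon p}{h(z)} .
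\end{equation}

We obtain orthogonal neutral vectors from the construction of \citet{Pa33}. Let $\ell\equiv3\pmod4$ be prime. Put $\chi(j)=1$ if $j$ is a nonzero square modulo $\ell$, and $\chi(j)=-1$ otherwise. Over a full period, $\sum_j\chi(j)=-1$, and $\sum_j\chi(j)\chi(j+k)=-1$ for $k\not\equiv0$. Therefore the vectors
\[
w_k=(0,1,0,\chi(k+1),\dots,\chi(k+\ell))'\in\R^{\ell+3},\qquad1\le k\le\ell,
\]
are orthogonal, have sum zero, and share a support $S$ of size $\ell+1$. They are neutral, with $\iota=(1,1,\chi(k),\chi(k+1),\dots,\chi(k+\ell))'$. Since $w_k$ begins with a zero, $z_k=(w_k',-w_k')'$ is also neutral. Appending zeros to reach length $p$ preserves neutrality.

If $p\ge\ell+3$, then $h(w_k)=(\ell+1)^2/2$. Orthogonality gives $\sum_kw_k'B_\xi w_k\le(\ell+1)\sum_{i\in S}(B_\xi)_{ii}$, and so
\begin{equation}\label{sum1}
\sum_{k=1}^\ell\frac{w_k'B_\xi w_k}{h(w_k)}\le2(1-1/t).
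\end{equation}
If $p\ge2\ell+6$, then $h(z_k)=2(\ell+1)^2$. For each sequence $s$, Bessel's inequality gives
\[
\sum_kz_k'B_sz_k\le(\ell+1)\sum_{i\in S}\sum_{u=1}^t\big(1_{\{s_i=u\}}-1_{\{s_{i+\ell+3}=u\}}\big)^2\le2(\ell+1)^2 .
\]
Thus
\begin{equation}\label{sum2}
\sum_{k=1}^\ell\frac{z_k'B_\xi z_k}{h(z_k)}\le1 .
\end{equation}

\begin{proof}[Proof of Remark~\ref{r:D}]
The lower bound is in Theorem~\ref{t:main}. Under $\Sigma=\Gamma\otimes V_z$, the matrix $K$ is $\Gamma^{-1}$ times its univariate version. By Lemma~\ref{l:sym}, \eqref{neutral} then bounds the efficiency for every criterion. Given $\xi$, take the $w_k$ with the smallest term in \eqref{sum1}, and let $\varepsilon\to0$. The largest admissible prime is $(1-o(1))p$, by the prime number theorem for arithmetic progressions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:known}]
(i) The design $d^*$ gives the bound $e(p,t)$. For $1/g$ we use the argument of \citet{KW60}. The function $\det K(B_\xi)$ is upper semicontinuous, so it has a pairwise symmetric maximizer $\xi$. Put $K_0=K(B_\xi)$, which is positive definite, and $K_1=K(B_\eta)$ for an arbitrary $\eta$. Concavity of $K$ gives $\det\{(1-c)K_0+cK_1\}\le\det K_0$ for $0\le c\le1$. Differentiating at $c=0$ yields $\tr(K_0^{-1}K_1)\le g$. Hence $K_1\le gK_0$, and \eqref{dom} applies.

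(ii) Take uncorrelated responses with covariances $V_{z_1},\dots,V_{z_g}$. Consider the criteria $\Psi_a$, where $a$ runs over the coordinate vectors. By Lemma~\ref{l:sym}, \eqref{neutral} and \eqref{sum2}, the $g$ efficiencies of any design have sum at most $1+g\varepsilon p/h(z_1)$. Let $\varepsilon\to0$.

For $g=2$ and $p\ge12$, take $\ell=3$. A positive definite $V$ with diagonal vector $v$ may be replaced by $J+c\{V-(\one v'+v\one')/2\}$. For small $c>0$ this is a positive definite correlation matrix. It rescales the covariance of all contrasts by $c$, and so changes $N_V$ only by a constant factor. Make this replacement for both responses, and then add a nonzero multiple of the first to the second. The resulting covariance is of generalized Markov type, and the transformation only permutes the family of criteria $\Psi_a$.

(iii) Use Lemma~\ref{l:delay} and \eqref{ZBZ} with $k=p$ and $Z=I_p$. There are finitely many sign vectors $z$. So for $0<\varepsilon<1/2$, one value of $\delta$ gives
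\[
z'K_\delta(B_{\eta_z})z\ge(1-2\varepsilon)h(z)\qquad\text{for all }z\in\{-1,1\}^p .
\]
Fix this covariance. For any $\xi$, \eqref{sign} and \eqref{ZBZ} give a sign vector with $z'K_\delta(B_\xi)z\le e(p,t)h(z)+\varepsilon p^2$. Since $h(z)\ge p^2/2$, the $\Psi_{(z,0)}$-efficiency of $\xi$ is at most $\{e(p,t)+2\varepsilon\}/(1-2\varepsilon)$. Let $\varepsilon\to0$.

(iv) Let $\ell_1\sim p/2$ and $\ell_2\sim p$ be the largest primes allowed in \eqref{sum2} and \eqref{sum1}. Apply the argument of (ii) with each of these inequalities, taking any surplus responses to be independent white noise. This gives
\[
\cU(g,p,t)\le\frac1{\min(g,\ell_1)},\qquad\cU(g,p,t)\le\frac{2(1-1/t)}{\min(g,\ell_2)} .
\]
Uniformly in $t$, $e(p,t)\sim2(1-1/t)/p$. So the two bounds exceed $\max\{1/g,e(p,t)\}$ by factors of at most $t/(t-1)+o(1)$ and $2(1-1/t)+o(1)$. Use the first for $t\ge4$ and the second for $t\le3$.
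\end{proof}

\begin{thebibliography}{99}

\bibitem[Cheng and Wu(1980)]{CW80}
Cheng, C.-S. and Wu, C.-F. (1980). Balanced repeated measurements designs. \emph{Ann. Statist.}, 8:1272--1283.

\bibitem[Dette(1997)]{De97}
Dette, H. (1997). Designing experiments with respect to `standardized' optimality criteria. \emph{J. Roy. Statist. Soc. Ser. B}, 59:97--110.

\bibitem[Harman(2004)]{Ha04}
Harman, R. (2004). Minimal efficiency of designs under the class of orthogonally invariant information criteria. \emph{Metrika}, 60:137--153.

\bibitem[Hedayat and Afsarinejad(1978)]{HA78}
Hedayat, A. S. and Afsarinejad, K. (1978). Repeated measurements designs, II. \emph{Ann. Statist.}, 6:619--628.

\bibitem[Khot and Naor(2009)]{KN09}
Khot, S. and Naor, A. (2009). Approximate kernel clustering. \emph{Mathematika}, 55:129--165.

\bibitem[Kiefer(1975)]{Ki75}
Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In Srivastava, J. N., editor, \emph{A Survey of Statistical Design and Linear Models}, pages 333--353. North-Holland.

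\bibitem[Kiefer and Wolfowitz(1960)]{KW60}
Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366.

\bibitem[Kunert and Martin(2000)]{KM00}
Kunert, J. and Martin, R. J. (2000). Optimality of type I orthogonal arrays for cross-over models with correlated errors. \emph{J. Statist. Plann. Inference}, 87:119--124.

\bibitem[Kushner(1997)]{Ku97}
Kushner, H. B. (1997). Optimal repeated measurements designs: the linear optimality equations. \emph{Ann. Statist.}, 25:2328--2344.

\bibitem[Leaker et~al.(2017)]{Le17}
Leaker, B. R. et al. (2017). The nasal mucosal late allergic reaction to grass pollen involves type 2 inflammation (IL-5 and IL-13), the inflammasome (IL-1$\beta$), and complement. \emph{Mucosal Immunology}, 10:408--420.

\bibitem[Majumdar and Stufken(2008)]{MS08}
Majumdar, D. and Stufken, J. (2008). Optimal designs for mixed models in experiments based on ordered units. \emph{Ann. Statist.}, 36:1090--1107.

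\bibitem[Martin and Eccleston(1998)]{ME98}
Martin, R. J. and Eccleston, J. A. (1998). Variance-balanced change-over designs for dependent observations. \emph{Biometrika}, 85:883--892.

\bibitem[Niphadkar and Mukhopadhyay(2023)]{NM23}
Niphadkar, S. and Mukhopadhyay, S. (2023). Universally optimal multivariate crossover designs. arXiv:2311.13556.

\bibitem[Niphadkar and Mukhopadhyay(2024)]{NM24}
Niphadkar, S. and Mukhopadhyay, S. (2024). Efficient designs for multivariate crossover trials. arXiv:2401.04498.

\bibitem[Paley(1933)]{Pa33}
Paley, R. E. A. C. (1933). On orthogonal matrices. \emph{J. Math. and Phys.}, 12:311--320.

\bibitem[Wiens(2024)]{Wi24}
Wiens, D. P. (2024). A note on minimax robustness of designs against correlated or heteroscedastic responses. \emph{Biometrika}, doi:10.1093/biomet/asae001.

\end{thebibliography}

\end{document}
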